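\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, algorithm, algpseudocode, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ee}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\mathbf f}
\newcommand{\vh}{\mathbf h}

\title{Small-ball probabilities of fast randomized sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized error estimates, such as those used in the sketched approximation of nonlinear eigenvalue problems, rest on a small-ball property: a complex Gaussian sketch with $\ell$ rows underestimates a norm by a factor $\tau$ with probability at most $(e/\tau^2)^\ell$. We determine the corresponding probability for subsampled randomized Fourier transforms and for sparse sketches, in the worst case over vectors and dimensions. The bounds match up to absolute constants in the exponent, for all $\ell$ and all $\tau$ above an absolute constant. For the Fourier sketch with random signs the probability is $\exp(-\Theta(\sqrt\ell))$, however large $\tau$ is. Padding the input with zeros to twice its length changes it to $\exp(-\Theta(\sqrt{\ell\log\tau}))$ for $\log\tau\le\ell$. Random phases in place of signs then give $\tau^{-\Theta(\sqrt\ell)}$ for $\log\tau\le\sqrt\ell$. With continuously distributed frequencies, both laws hold without an upper limit on $\tau$. We also construct an explicit sketch with the Gaussian rate. It fails with probability at most $(8e/\tau^2)^\ell$ and is applied to a vector of length $N$ in $O((N+\ell^4)\log 2\ell)$ operations.
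\end{abstract}

\section{Introduction}

We study how likely it is that a random matrix $S\in\C^{\ell\times N}$, normalized so that $\E\|Sx\|_2^2=\|x\|_2^2$ for all $x$, underestimates a norm by a large factor $\tau$. The quantity of interest is the small-ball probability
\begin{equation}\label{eq:P}
P(S,\tau)=\sup_{\|x\|_2=1}\Prob\big(\|Sx\|_2\le 1/\tau\big).
\end{equation}
For a complex Gaussian matrix, $P(S,\tau)\le(e/\tau^2)^\ell$. A few rows and a safety factor of one or two digits therefore give a very reliable norm estimate~\cite{GT18}.

G\"uttel, Kressner, and Vandereycken~\cite{GKV24} use this property in their \texttt{sketchAAA} method, which approximates a large vector-valued function $\vf$ through the surrogate $S\vf$. Their Theorem~3.2 shows that, for a fixed approximation operator, the surrogate error is a safe estimate of the full error. A Gaussian sketch costs $O(N\ell)$ operations per evaluation, so one would like to replace it by a subsampled trigonometric transform~\cite{AC09,WLRT08} or a sparse matrix~\cite{KN14}. In \cite[section~5]{GKV24} they point out an obstacle. The subspace embedding property does not make \eqref{eq:P} decay as $\tau$ grows, and they knew of no such result for these sketches.

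Small-ball bounds are available for dense matrices with independent entries of bounded density~\cite{RV15} and for tensorized Gaussian probes~\cite{BK21}; see also \cite[section~15.1.2]{EKN26}. The theory of fast sketches has mainly treated fixed $\tau$. There it gives $\exp(-c\sqrt\ell)$ for the subsampled Hadamard transform~\cite{CNW16} and $\exp(-c\zeta)$ for sparse sketches with $\zeta$ nonzeros per column~\cite{KN14}. The closest result on decay in $\tau$ that we know of comes from harmonic analysis. The log-integrability theorem of Nazarov, Nishry, and Sodin~\cite{NNS14} gives $P(S,\tau)\le C\exp(-c(\log\tau)^{1/6})$ for a Fourier sketch with random signs and a single, continuously distributed frequency. Their example shows that $1/6$ cannot be replaced by a number above $1/2$.

In this work we determine the joint dependence of \eqref{eq:P} on $\ell$ and $\tau$. The answer involves two details of the sketch: whether it uses random signs or random phases, and the factor $K$ by which the input is padded with zeros before the FFT. Table~\ref{tab:rates} lists the results. The two entries that do not involve $\tau$ restate or slightly refine the known bounds for fixed $\tau$. The main results are the entries for $K\ge2$. They show that padding by a factor of two already makes the failure probability decay with $\tau$, down to the level $e^{-c\ell}$. They also show that no amount of padding produces the Gaussian rate $\ell\log\tau$. We therefore give a different construction, which attains that rate with $O(\log2\ell)$ operations per entry when $N\ge\ell^4$.

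\begin{table}[h]
\centering
\caption{The rate $\Phi$ for which $e^{-C\Phi}\le\sup_N P(S,\tau)\le e^{-c\Phi}$ when $\tau\ge\tau_0$. Here $L=\log\tau$, and $c$, $C$, $\tau_0$ are absolute constants.}\label{tab:rates}
\begin{tabular}{lll}\toprule
sketch & random signs & random phases\\\midrule
Fourier, no padding ($K=1$) & $\sqrt\ell$ & $L+\sqrt{\ell L}$\\
Fourier, padded ($2\le K\le\infty$) & $\min\{\sqrt{\ell L},\ \ell\log K\}$ & $\min\{L\sqrt\ell,\ L+\ell\log K\}$\\
sparse, $\zeta$ nonzeros per column & $\zeta\log(2\ell/\zeta)$ & $\zeta\log(\tau\ell/\zeta)$\\\bottomrule
\end{tabular}
\end{table}

The upper bounds for Fourier sketches rely on two inequalities of Nazarov~\cite{Naz94,Naz00}. We combine them with a splitting of $x$ into large and small entries, as in~\cite{KW11,RV08}. The lower bounds develop the Dirac comb example~\cite{DS89,Tro11} and the example in \cite[section~4]{NNS14}.

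Section~\ref{sec:sketches} defines the sketches. Section~\ref{sec:analysis} contains their analysis, with the Fourier sketches treated in Theorem~\ref{thm:main} and the new construction in Theorem~\ref{thm:fast}. Section~\ref{sec:application} applies the results to error estimation for function approximation.

\section{Fast probing matrices}\label{sec:sketches}

By \emph{signs} we mean independent random variables that are uniform on $\{-1,1\}$. \emph{Phases} are independent and uniform on the unit circle. A standard complex Gaussian variable has $\E|\cdot|^2=1$. We write $\ee(t)=\exp(2\pi\mathrm i t)$ and index the entries of $x\in\C^N$ from $0$.

The \emph{Fourier sketch} with padding factor $K\in\{1,2,\ldots,\infty\}$ is
\begin{equation}\label{eq:srft}
(Sx)_i=\frac1{\sqrt\ell}\sum_{j=0}^{N-1}\xi_jx_j\,\ee(jt_i),\qquad i=1,\ldots,\ell.
\end{equation}
Here the $\xi_j$ are signs or phases. The nodes $t_i$ are independent of each other and of $\xi$, with common distribution~$\nu$. For finite $K$, $\nu$ is uniform on the multiples of $1/(KN)$ in $[0,1)$, and $Sx$ is obtained from one FFT of length $KN$. The case $K=1$ is the usual subsampled randomized Fourier transform, sampled with replacement. For $K=\infty$, $\nu$ is the Lebesgue measure on $[0,1)$, and $Sx$ can be approximated by a nonuniform FFT.

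The \emph{sparse sketch} is the block construction of~\cite{KN14}. Its rows form $\zeta$ blocks of size $\ell/\zeta$. Every column has one nonzero entry in every block, at an independent uniform position. The nonzero entries are signs or phases divided by $\sqrt\zeta$.

Both sketches can fail because of an unlucky choice of nodes or positions. Algorithm~\ref{alg:fast} makes no random choice of this kind. It represents $x$ in two bases, in which $x$ cannot be concentrated at the same time~\cite{DS89}, and compresses the result in two Gaussian stages. The cost $O(N\log\ell)$ was reached earlier for fixed distortion in~\cite{AL09}.

\begin{algorithm}[h]
\caption{Two-basis sketch}\label{alg:fast}
\begin{algorithmic}
\Require Vector $x\in\C^N$. Number of rows $\ell$. The unitary DFT matrix $F$ of order $m=4\ell^4$.
\State 1.~Pad $x$ with fewer than $m$ zeros and split it into blocks of length $m$.
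\State 2.~Replace each block $v$ by $(v,Fv)/\sqrt2$. Split the resulting vector into groups $y_1,\ldots,y_n\in\C^\ell$.
\State 3.~Set $Tx=(\theta_1^Ty_1,\ldots,\theta_n^Ty_n)$, with independent standard complex Gaussian vectors $\theta_i\in\C^\ell$.
\State 4.~Return $Sx=GTx/\sqrt\ell$, with an independent standard complex Gaussian matrix $G\in\C^{\ell\times n}$.
\end{algorithmic}
\end{algorithm}

The $\theta_i$ and $G$ are drawn once and used for all $x$. Step~2 is an isometry, so $\E\|Sx\|_2^2=\|x\|_2^2$. Since $\ell n\le2(N+m)$, Steps~3 and~4 take $O(N+m)$ operations, and the total cost is $O((N+\ell^4)\log2\ell)$.

\section{Analysis of the small-ball probabilities}\label{sec:analysis}

The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. We put $\eps=1/\tau$ and $L=\log\tau$. The absolute constant $\tau_0\ge e^{32}$ is taken large enough for the finitely many inequalities below that require $\eps$ to be small.

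\subsection{Preliminaries}

We call $g(t)=\sum_{j=0}^{N-1}g_j\ee(jt)$ an \emph{$r$-sparse polynomial} if at most $r$ of its coefficients are nonzero. For every $K$, the functions $\ee(jt)$, $0\le j<N$, are orthonormal in $L^2(\nu)$. The norm $\|g\|$ in this space is thus the Euclidean norm of the coefficients. We write $\|g\|_E^2=\int_E|g|^2\,\mathrm d\nu$, and $|E|$ is the Lebesgue measure of $E$. The following theorem collects Nazarov's versions of Tur\'an's lemma for small sets~\cite{Naz94} and for large sets~\cite{Naz00}.

\begin{theorem}[Nazarov]\label{thm:nazarov}
Let $g$ be $r$-sparse and let $E\subset[0,1)$ be measurable with $|E|>0$.
\begin{enumerate}
\item[(a)] We have $\sum_j|g_j|\le(C/|E|)^{r-1}\sup_E|g|$.
\item[(b)] If $|E|\ge1/2$, then $\|g\|\le2e^{Cr(1-|E|)}\big(\int_E|g|^2\,\mathrm dt\big)^{1/2}$.
\end{enumerate}
\end{theorem}

Let $g\neq0$ be $r$-sparse and $0<\eta<1$. The trigonometric polynomial $|g|^2-\eta^2\|g\|^2$ has degree less than $N$, so $\{|g|\le\eta\|g\|\}$ consists of at most $N$ arcs. The $\nu$-measure of an arc exceeds its length by at most $1/(KN)$. Part~(a) therefore gives
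\begin{equation}\label{eq:turan}
\nu\big(|g|\le\eta\|g\|\big)\le C\eta^{1/r}+1/K.
\end{equation}
This counting argument is too coarse to transfer part~(b) to the grid. We use local interpolation instead.

\begin{lemma}\label{lem:remez}
Let $K\ge2$, let $g$ be $r$-sparse, and let $\nu(B)\le\delta\le1/400$. Then $\|g\|_{B^c}\ge c\,e^{-Cr\delta}\|g\|$.
\end{lemma}
\begin{proof}
For $K=\infty$ this is Theorem~\ref{thm:nazarov}(b). Otherwise let $M=KN$ and $\|g\|=1$, and set
\[
\phi(s)=\ee\big(-(N-1)s/(2M)\big)\,g(s/M),\qquad s\in\mathbb R.
\]
This is a combination of exponentials $e^{\mathrm i\omega s}$ with $|\omega|\le\pi/2$ that are orthogonal on $[0,M]$. Hence $|\phi^{(n)}|$ is $M$-periodic, with root mean square (rms) at most $(\pi/2)^n$. We identify $B$ with an $M$-periodic set of integers.

Let $R\ge1$ be an integer, $b=\lfloor R/100\rfloor$, and $n=2R-b$. Call $s$ \emph{good} if at most $b$ of the integers $\lfloor s\rfloor-R+1,\ldots,\lfloor s\rfloor+R$ lie in $B$. By Markov's inequality, all but a fraction $200\delta\le1/2$ of the points $s$ are good. For good $s$, choose $n$ of these integers outside $B$. Let $I(s)$ be the value at $s$ of the algebraic polynomial of degree less than $n$ that interpolates $\phi$ there.

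The product of the distances from one node to the others is at least $(n-1)!/2^{n-1}$. Each Lagrange basis polynomial is thus bounded at $s$ by $(2R)^{n-1}/(n-1)!\le e^{2R}$. Setting $I=0$ at the points that are not good, we find that $I$ has rms at most $2Re^{2R}\|g\|_{B^c}$.

The distances from $s$ to the $2R$ integers are bounded by $1,1,2,2,\ldots,R,R$. After $b$ of them are removed, the product of the others is at most $(R!)^2\,2^b/b!$. The interpolation error formula gives
\[
|\phi(s)-I(s)|\le2^b\binom{2R}{b}\binom{2R}{R}^{-1}\max_{|s'-s|\le R}|\phi^{(n)}(s')|
\]
for good $s$. The square of the maximum is at most $\int_{s-R}^{s+R}\big(|\phi^{(n)}|^2/(2R)+2|\phi^{(n)}\phi^{(n+1)}|\big)$, so the maximum has rms at most $\sqrt{1+2\pi R}\,(\pi/2)^{2R}$. The error, restricted to good points, therefore has rms at most
\[
\sqrt{1+2\pi R}\,(2R+1)\,(400e)^{R/100}(\pi/4)^{2R}\le Ce^{-R/3}.
\]
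Theorem~\ref{thm:nazarov}(b), applied to the set of good points, now yields
\[
\tfrac12e^{-Cr\delta}\le2Re^{2R}\|g\|_{B^c}+Ce^{-R/3}.
\]
With $R=\lceil C'(1+r\delta)\rceil$ and $C'$ large, the last term is at most half of the left-hand side. The claim follows.
\end{proof}

We also need bounds for a fixed matrix acting on signs or phases. Consider finitely many numbers $w_1\ge w_2\ge\cdots\ge0$ and an integer $k\ge1$ with $\rho^2:=\sum_{i>k}w_i>0$. By continuity there is $\lambda>0$ with $\sum_i\min\{w_i,\lambda\}=k\lambda$. This forces $w_{k+1}<\lambda$ and hence $k\lambda\ge\rho^2$. Concavity of the logarithm gives
\begin{equation}\label{eq:product}
\prod_i(1+sw_i)\ge(1+s\lambda)^k\ge(1+s\rho^2/k)^k,\qquad s>0.
\end{equation}

\begin{lemma}\label{lem:anti}
Let $A\neq0$ be a complex matrix with squared singular values $w_1\ge w_2\ge\cdots$, and let $s,\eta>0$.
\begin{enumerate}
\item[(a)] For phases, $\E\exp(-s\|A\xi\|_2^2)\le\det(I+csAA^*)^{-1/8}$. In particular, $\Prob(\|A\xi\|_2\le\eta\|A\|_F)\le C\eta^{1/4}$.
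\item[(b)] Let $k\ge1$ and $\rho^2=\sum_{i>k}w_i>0$. Then $\Prob(\|A\xi\|_2\le\rho/2)\le2e^{-ck}$ for signs, and $\Prob(\|A\xi\|_2\le\eta\rho)\le(C\eta)^{k/4}$ for phases.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may take $s=1$. The Bessel function $J_0$ satisfies $J_0(2u)=1-u^2+O(u^4)$, $|J_0(u)|<1$ for $u>0$, and $J_0(u)=O(u^{-1/2})$ as $u\to\infty$. Hence
\[
|J_0(2u)|\le(1+cu^2)^{-1/4}=\E e^{-cu^2\gamma},
\]
where $\gamma$ has the gamma distribution with shape $1/4$. Let $\Gamma$ be diagonal with independent copies $\gamma_j$ of $\gamma$, and let $z$ be a standard complex Gaussian vector. Since $e^{-\|y\|_2^2}=\E e^{2\mathrm i\,\mathrm{Re}\,z^*y}$,
\[
\E e^{-\|A\xi\|_2^2}=\E\prod_jJ_0\big(2|(A^*z)_j|\big)\le\E e^{-cz^*A\Gamma A^*z}=\E\det(I+cA\Gamma A^*)^{-1}\le\E\det(I+cA\Gamma A^*)^{-1/8}.
\]
As a function of one $\gamma_j$, the determinant is $\alpha_0+\alpha_1\gamma_j$ with $\alpha_0\ge1$ and $\alpha_1\ge0$. The function $y\mapsto(\alpha_0+\alpha_1y^{-8})^{-1/8}$ is concave, and $\E\gamma^{-1/8}<\infty$. By Jensen's inequality, the expectation does not decrease when $\gamma_j$ is replaced by the constant $(\E\gamma^{-1/8})^{-8}$. Doing so for every $j$ proves the first claim. The second follows from Markov's inequality with $s=(\eta\|A\|_F)^{-2}$, since $\det(I+csAA^*)\ge cs\|A\|_F^2$.

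(b) For phases, use (a), \eqref{eq:product}, and Markov's inequality with $s=k/(\eta\rho)^2$. For signs, let $A'$ be obtained from $A$ by replacing each $w_i$ with $\min\{w_i,\lambda\}$. Then $\|A'\xi\|_2\le\|A\xi\|_2$, $\|A'\|_2^2\le\lambda$, and $\|A'\|_F^2=k\lambda\ge\rho^2$. We apply the inequality
\[
\Prob\big(\big|\|A'\xi\|_2-\|A'\|_F\big|\ge u\big)\le2\exp(-cu^2/\|A'\|_2^2)
\]
of \cite[Theorem~2.1]{RV13} with $u=\|A'\|_F/2$. It holds for complex $A'$ by stacking the real and imaginary parts.
\end{proof}

\subsection{Fourier probing}

The following theorem establishes the first two rows of Table~\ref{tab:rates}.

\begin{theorem}\label{thm:main}
Let $S$ be the Fourier sketch \eqref{eq:srft} with any $N,\ell\ge1$ and $K\in\{1,2,\ldots,\infty\}$. Let $\tau\ge\tau_0$, $L=\log\tau$, and
\[
\Phi=\begin{cases}
\sqrt\ell&\text{for signs and }K=1,\\
L+\sqrt{\ell L}&\text{for phases and }K=1,\\
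\min\{\sqrt{\ell L},\ \ell\log K\}&\text{for signs and }K\ge2,\\
\min\{L\sqrt\ell,\ L+\ell\log K\}&\text{for phases and }K\ge2.
\end{cases}
\]
Then $P(S,\tau)\le e^{-c\Phi}$. If $N$ is a power of two and $N\ge C\Phi$, then also $P(S,\tau)\ge e^{-C\Phi}$.
\end{theorem}
\begin{proof}
Fix a unit vector $x$ and write $p=\Prob(\|Sx\|_2\le\eps)$. Let
\[
g(t)=\sum_j\xi_jx_j\ee(jt),\qquad u(t)=\big(x_j\ee(jt)\big)_j,
\]
and let $A$ have the rows $u(t_i)/\sqrt\ell$. Then $\|Sx\|_2^2=\ell^{-1}\sum_i|g(t_i)|^2=\|A\xi\|_2^2$ and $\|A\|_F=1$. Lemma~\ref{lem:anti}(a) gives
\begin{equation}\label{eq:single}
p\le C\eps^{1/4}\quad\text{for phases.}
\end{equation}
For both signs and phases, $\E\|Sx\|_2^4\le\E|g(t_1)|^4\le3$, so Cantelli's inequality gives $p\le8/9$. For the upper bound it is thus enough to show $p\le Ce^{-c\Phi}$, and cases with bounded $\Phi$ need no argument.

Given $r\ge1$, the \emph{head} of $x$ consists of its $r$ largest entries in modulus (all entries if $r>N$). The rest is the \emph{tail}. We split $g=g_{\rm head}+g_{\rm tail}$ accordingly. Let $\sigma$ be the norm of the tail and $a$ the smallest modulus in the head.

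\medskip\noindent\emph{Step 1: a bound for moderate $\tau$.}
Let $32\le r\le\ell$. If $K=1$, put $\delta=1/(2r)$. If $K\ge2$, assume $r\ge L$ and put $\delta=c_1L/r$, with a small absolute constant $c_1\le1/400$. We claim that
\begin{equation}\label{eq:moderate}
p\le e^{-\ell\delta/8}+\begin{cases}2e^{-cr}&\text{for signs,}\\ e^{-crL}&\text{for phases.}\end{cases}
\end{equation}

Suppose first that $\sigma\le\sqrt\eps$, and fix $\xi$. Then $\|g_{\rm head}\|\ge1/2$, and $\|g_{\rm head}\|_{B^c}\ge2\sqrt\eps$ whenever $\nu(B)\le\delta$. For $K=1$ this follows from $|g_{\rm head}|^2\le r\|g_{\rm head}\|^2$, and for $K\ge2$ from Lemma~\ref{lem:remez} with $c_1$ small. Hence $\|g\|_{B^c}^2\ge\eps$ for all such $B$. Let $y$ be the least number with $\nu(|g|^2>y)\le\delta$, and let $Y_i=\min\{|g(t_i)|^2,y\}$. Then $\E Y_i\ge\eps$. Also $\E Y_i\ge\delta y$, because $\nu(|g|^2\ge y)\ge\delta$. The Chernoff bound for variables in $[0,y]$ gives
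\[
\Prob\Big(\frac1\ell\sum_iY_i\le\frac{\E Y_1}2\Big)\le\exp\Big(-\frac{\ell\,\E Y_1}{8y}\Big)\le e^{-\ell\delta/8}.
\]
As $\eps^2\le\eps/2$, this proves \eqref{eq:moderate}.

Suppose now that $\sigma>\sqrt\eps$. Shrink all head entries of $x$ to modulus $a$, and call the result $\tilde x$. Then $\|\tilde x\|_2\ge\sigma$ and $\|\tilde x\|_\infty^2\le\|\tilde x\|_2^2/r$. The corresponding matrix $\tilde A$ is $A$ times a diagonal contraction, so its singular values do not exceed those of $A$. The matrix $H=\tilde A^*\tilde A/\|\tilde x\|_2^2$ is an average of $\ell$ independent rank-one orthogonal projectors. Its mean is diagonal, with trace $1$ and entries at most $1/r$. Therefore $\E\|H\|_F^2\le1/\ell+1/r\le2/r$.

Let $Z$ be the sum of the $k=\lfloor r/32\rfloor$ largest eigenvalues of $H$. Then $\E Z\le\sqrt{2k/r}\le1/4$. Since $Z$ is the maximum of $\mathrm{tr}(\Pi H)$ over orthogonal projectors $\Pi$ of rank $k$, changing one node changes $Z$ by at most $1/\ell$. By McDiarmid's inequality, $Z\le1/2$ except with probability $e^{-\ell/8}$. When $Z\le1/2$, Lemma~\ref{lem:anti}(b) applies to $A$ with $\rho^2\ge\sigma^2/2>\eps/2$. Taking $\eta=\sqrt{2\eps}$ proves \eqref{eq:moderate}.

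\medskip\noindent\emph{Step 2: a bound for large $\tau$.}
Let $r\ge1$ and $\beta=C_0(\eps^{1/(8r)}+1/K)$, with a large absolute constant $C_0$. Assuming $\beta\le1$, we claim that
\begin{align}
p&\le3^r(4\beta)^{\ell/2}+2^{-r}+C\eps^{1/4}&&\text{for signs,}\label{eq:deepsigns}\\
p&\le(4\beta)^{\ell/2}+e\,\eps^{r/16}&&\text{for phases, if $r=\lfloor\sqrt\ell\rfloor$ and $\sqrt\ell\le L$.}\label{eq:deepphases}
\end{align}
If $\ell^{-1}\sum_i|h(t_i)|^2\le\eps^2$ for a function $h$, then $|h(t_i)|\le2\eps$ for at least half of the nodes. A union bound over sets of nodes shows that, for fixed $h$,
\begin{equation}\label{eq:half}
\nu(|h|\le2\eps)\le\beta\quad\Longrightarrow\quad\Prob\Big(\frac1\ell\sum_i|h(t_i)|^2\le\eps^2\Big)\le(4\beta)^{\ell/2}.
\end{equation}
If $\sigma\le\eps^{1/4}$, then \eqref{eq:turan} and Chebyshev's inequality give, for every $\xi$,
\[
\nu(|g|\le2\eps)\le\nu(|g_{\rm head}|\le3\eps^{1/8})+\nu(|g_{\rm tail}|>\eps^{1/8})\le C\eps^{1/(8r)}+1/K+\eps^{1/4}\le\beta.
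\]
Both claims then follow from \eqref{eq:half}. For the rest of this step let $\sigma>\eps^{1/4}$.

\emph{Signs.} Suppose that $a\ge\sqrt\eps$. For each nonzero $v\in\{0,\pm1\}^N$ supported on the head, the polynomial $\sum_jv_jx_j\ee(jt)$ is $r$-sparse and has norm at least $\sqrt\eps$. By \eqref{eq:turan} and \eqref{eq:half}, all these $v$ satisfy $\|Av\|_2>\eps$, except with probability $3^r(4\beta)^{\ell/2}$. Fix nodes with this property, and fix the signs on the tail. At most one choice of signs on the head gives $\|A\xi\|_2\le\eps$, since half the difference of two choices is one of the vectors $v$. This choice has probability $2^{-r}$.

Suppose that $a<\sqrt\eps$, and fix $t$. The real or the imaginary part of $g_{\rm tail}(t)$ has variance at least $\sigma^2/2$, and its independent summands are bounded by $a$. Conditioning on the head, the Berry--Esseen theorem gives $\Prob(|g(t)|\le2\eps)\le C(\eps+a)/\sigma\le C\eps^{1/4}$. Markov's inequality for the number of nodes with $|g(t_i)|\le2\eps$ gives $p\le C\eps^{1/4}$. This proves \eqref{eq:deepsigns}.

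\emph{Phases.} We first show that every subspace $W\subset\C^N$ of dimension less than $r$ satisfies
\begin{equation}\label{eq:dist}
\nu\big(\mathrm{dist}(u(t),W)\le\eps^{5/8}\big)\le\beta.
\end{equation}
If $a\ge\sqrt\eps$, take a unit vector $v\perp W$ supported on the head. The distance is at least $|\langle u(t),v\rangle|$. This inner product is an $r$-sparse polynomial of norm at least $\sqrt\eps$, so \eqref{eq:turan} applies. If $a<\sqrt\eps$, let $u'(t)$ and $W'$ be the restrictions of $u(t)$ and $W$ to the tail, and let $\Pi$ be the orthogonal projector onto $W'$. Then $\int\|\Pi u'\|_2^2\,\mathrm d\nu\le ra^2\le r\eps$. On the set in \eqref{eq:dist} we have $\|\Pi u'(t)\|_2^2\ge\sigma^2-\eps^{5/4}\ge\sqrt\eps/2$. The measure of this set is therefore at most $2r\sqrt\eps\le2L\sqrt\eps\le\beta$.

Now inspect $u(t_1),u(t_2),\ldots$ in turn. Keep a vector if its distance from the span of those already kept exceeds $\eps^{5/8}$, and stop when $r$ vectors have been kept. If this never happens, at least $\ell-r+1\ge\ell/2$ vectors are rejected. By \eqref{eq:dist}, each rejection has conditional probability at most $\beta$, so this event has probability at most $(4\beta)^{\ell/2}$. Otherwise $AA^*$ has a principal minor of order $r$ that is at least $(\eps^{5/4}/\ell)^r$. Since $\ell\le L^2$,
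\[
\det(I+c\eps^{-2}AA^*)\ge(c\eps^{-3/4}/\ell)^r\ge\eps^{-r/2}.
\]
Lemma~\ref{lem:anti}(a) with $s=\eps^{-2}$ and Markov's inequality prove \eqref{eq:deepphases}.

\medskip\noindent\emph{Step 3: the choice of $r$.}
Let $K=1$. For signs we may assume $\ell\ge32^2$ and use \eqref{eq:moderate} with $r=\lceil\sqrt\ell\rceil$. For phases we use \eqref{eq:moderate} with $r=\lceil\sqrt{\ell/L}\rceil$ if $\ell\ge32^2L$, and \eqref{eq:single} otherwise. In each case $p\le Ce^{-c\Phi}$.

Let $K\ge2$, let $C_1$ be a large absolute constant, and consider signs. If $\Phi\le C_1\ell$, we may assume $\ell\ge\log\tau_0$. As $p$ is nonincreasing in $\tau$, we can apply \eqref{eq:moderate} with $L'=\min\{L,\ell\}$ in place of $L$ and $r=\lceil\sqrt{\ell L'}\rceil$. This gives $p\le3e^{-c\sqrt{\ell L'}}$, and $\sqrt{\ell L'}\ge\Phi/C_1$. If $\Phi>C_1\ell$, take $r=\lfloor\Phi/8\rfloor$. Both $L/(8r)$ and $\log K$ are at least $\Phi/\ell$, so $4\beta\le e^{-\Phi/(2\ell)}$. Moreover $L\ge\Phi^2/\ell\ge\Phi$. Now \eqref{eq:deepsigns} gives
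\[
p\le3^{\Phi/8}e^{-\Phi/4}+2^{-r}+Ce^{-\Phi/4}\le Ce^{-c\Phi}.
\]

For phases, put $\Psi=\min\{L\sqrt\ell,\ \ell\log K\}$. Since $\Phi\le L+\Psi$ and \eqref{eq:single} holds, it suffices to prove $p\le Ce^{-c\Psi}$. If $\Psi\le C_1\ell$, we may assume $\sqrt\ell\ge\log\tau_0$. Applying \eqref{eq:moderate} with $L'=\min\{L,\sqrt\ell\}$ and $r=\lceil\sqrt\ell\rceil$ gives $p\le2e^{-cL'\sqrt\ell}$, and $L'\sqrt\ell\ge\Psi/C_1$. If $\Psi>C_1\ell$, then $L\ge\sqrt\ell$, and $r=\lfloor\sqrt\ell\rfloor$ gives $4\beta\le e^{-\Psi/(16\ell)}$. Now \eqref{eq:deepphases} yields $p\le Ce^{-\Psi/32}$. This completes the proof of the upper bound.

\medskip\noindent\emph{Step 4: the lower bound.}
Let $k$ be a power of two with $2\le k\le N$. On vectors supported on the multiples of $N/k$, the sketch has the same distribution as the sketch of length $k$ with the same $K$. We may therefore take $N=k$. All values of $k$ used below are at most $C\Phi$.

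Suppose that a unit vector $x$ and a set $E$ of measure $\mu=\nu(E)>0$ satisfy
\begin{equation}\label{eq:example}
\Big\|\sum_jx_j\ee(jt)\Big\|_E\le\eps\sqrt\mu/4.
\end{equation}
The event that $|\xi_j-1|\le\eps\sqrt\mu/4$ for all $j$ has probability $2^{-k}$ for signs and at least $(\eps\sqrt\mu/(4\pi))^k$ for phases. On this event $\|g\|_E^2\le\mu\eps^2/4$. If we also condition on all nodes lying in $E$, Markov's inequality gives $\|Sx\|_2\le\eps$ with probability at least $3/4$. Hence
\begin{equation}\label{eq:cost}
-\log P(S,\tau)\le\begin{cases}Ck+\ell\log(1/\mu)&\text{for signs,}\\ CkL+(\ell+k)\log(1/\mu)&\text{for phases.}\end{cases}
\end{equation}

For $K=1$, the polynomial with $k$ equal coefficients vanishes at every grid point except $0$. Thus \eqref{eq:example} holds with $\mu=1-1/k$. Taking $k$ of order $\sqrt\ell$ for signs and of order $1+\sqrt{\ell/L}$ for phases proves the claim.

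For $2\le K<\infty$, take $k=2$, $x=(1,-1)/\sqrt2$, and $E=\{0\}$, so that $\mu=1/(2K)$. This proves the claim when the second term attains the minimum in $\Phi$. For the first term we show that, for every $k$ and $K$, \eqref{eq:example} can be satisfied with $\log(1/\mu)\le CL/k$. Then \eqref{eq:cost} gives the claim, with $k$ of order $\sqrt{\ell L}$ for signs and of order $\sqrt\ell$ for phases.

Let $m=\lceil2L\rceil$, and let $|t|$ denote the distance from $t$ to the nearest integer. If $k<10m$, we normalize the polynomial $(1-\ee(t))^{k-1}$, whose norm is at least $1$. It satisfies \eqref{eq:example} on $E=\{|t|\le t_0\}$ with $t_0=(\eps/4)^{1/(k-1)}/(2\pi)$, and $\mu\ge t_0\ge e^{-CL/k}$.

If $k\ge10m$, let $n=\lfloor k/m\rfloor$ and $D(t)=n^{-1}\sum_{j<n}\ee(jt)$. The polynomial $D^m$ has degree less than $mn\le k$ and its coefficients sum to $1$, so $\|D^m\|^2\ge1/(mn)$. The set $E=\{|t|\ge2/n\}$ has measure $\mu\ge1-5/n\ge\max\{1/2,e^{-CL/k}\}$, and $|D|\le1/4$ on $E$. Since $\|D\|^2=1/n$,
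\[
\|D^m\|_E^2/\|D^m\|^2\le m\,16^{1-m}\le\eps^2/32,
\]
which implies \eqref{eq:example}.
\end{proof}

Step~4 explains the form of the rates. A vector with $k$ entries is missed if its signs or phases align to produce a peak and all nodes avoid that peak. In the exponent, alignment costs $k$ for signs and $kL$ for phases. Avoiding the peak costs $\ell/k$ without padding. With padding it costs $\ell L/k$, because by Lemma~\ref{lem:remez} the part of the peak above the level $e^{-L}$ is about $L$ times wider. Balancing the two costs gives $\sqrt\ell$, $\sqrt{\ell L}$, or $L\sqrt\ell$. The upper bounds show that no other vector is substantially worse.

\begin{remark}\label{rem:hadamard}
For $K=1$, the upper bounds use only that the functions $\ee(jt)$ are orthonormal and have modulus one. They hold for every unitary matrix with entries of equal modulus in place of the DFT. For the Walsh--Hadamard matrix the lower bounds hold as well, since the transform of the indicator of the first $k$ coordinates vanishes on a fraction $1-1/k$ of the rows.
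\end{remark}

\subsection{Sparse probing}

The sparse sketch is simpler because its blocks are independent.

\begin{theorem}\label{thm:sparse}
Let $S$ be the sparse sketch, with $N\ge2$ and $\zeta$ dividing $\ell$, and let $\tau\ge\tau_0$. Put $\Phi=\zeta\log(2\ell/\zeta)$ for signs and $\Phi=\zeta\log(\tau\ell/\zeta)$ for phases. Then $e^{-C\Phi}\le P(S,\tau)\le e^{-c\Phi}$.
\end{theorem}
\begin{proof}
Let $b=\ell/\zeta$ and $\|x\|_2=1$. Then $\|Sx\|_2^2$ is the average of $\zeta$ independent copies of
\[
X=1+2\sum_{i<j}\chi_{ij}\,\mathrm{Re}\big(\xi_ix_i\overline{\xi_jx_j}\big),
\]
where $\chi_{ij}$ indicates that columns $i$ and $j$ use the same row of a block. The summands are centered and uncorrelated, so $X$ has variance at most $2/b$. By Cantelli's inequality, $q:=\Prob(X\le\eps)\le8/(8+b)\le8/9$. For phases, Lemma~\ref{lem:anti}(a), applied for fixed positions, also gives $q\le C\eps^{1/8}$. If the average is at most $\eps^2$, then at most $\eps\zeta$ copies exceed $\eps$. Therefore
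\[
\Prob(\|Sx\|_2\le\eps)\le(e/\eps)^{\eps\zeta}q^{\zeta/2}\le q^{\zeta/4}\le e^{-c\Phi}.
\]

For the lower bound take $x=(1,-1,0,\ldots,0)/\sqrt2$. The first two columns use the same rows with probability $b^{-\zeta}$. Their signs agree with probability $2^{-\zeta}$, and their phases agree to within $\eps$ with probability at least $(\eps/\pi)^\zeta$. When both the rows and the values match in this way, $\|Sx\|_2\le\eps$.
\end{proof}

\subsection{Two-basis probing}

We state the result for Algorithm~\ref{alg:fast} for functions $\vh\in L^2(\Omega,\C^N)$ on a measure space $\Omega$, with $\|\vh\|^2=\int_\Omega\|\vh\|_2^2$. This includes vectors, and matrices with the Frobenius norm. As in \cite[section~3]{GKV24}, we use the eigenvectors $v_j$ of $\int_\Omega\vh\vh^*$. For $\|\vh\|=1$ and every matrix $Q$ with $N$ columns,
\begin{equation}\label{eq:schmidt}
\|Q\vh\|^2=\sum_j\omega_j\|Qv_j\|_2^2,\qquad\omega_j\ge0,\quad\sum_j\omega_j=1,\quad\|v_j\|_2=1.
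\end{equation}

\begin{theorem}\label{thm:fast}
Let $S$ be the sketch of Algorithm~\ref{alg:fast}, with any $N,\ell\ge1$. For every nonzero $\vh\in L^2(\Omega,\C^N)$ and every $\tau>0$,
\begin{equation}\label{eq:fast}
\Prob\big(\|S\vh\|\le\|\vh\|/\tau\big)\le(8e/\tau^2)^\ell.
\end{equation}
Conversely, if $N\ge2\ell$, then every random $S\in\C^{\ell\times N}$ with $\E S^*S=I$ has $P(S,\tau)\ge\frac12(1+4\tau^2)^{-\ell}$.
\end{theorem}
\begin{proof}
Select $n_1$ rows of the identity matrix and $n_2$ rows of $F$, with $n_1+n_2\le2\ell^2$. Their Gram matrix has norm at most $1+\sqrt{n_1n_2/m}\le3/2$. Thus any $2\ell^2$ entries of $(v,Fv)/\sqrt2$ carry at most $3/4$ of its squared norm. Summing over the blocks, we see that for a unit vector $x$ any $2\ell$ of the numbers $w_i=\|y_i\|_2^2$ have sum at most $3/4$.

Now $\|Tx\|_2^2=\sum_iw_iE_i$ with independent standard exponential variables $E_i$. By \eqref{eq:product} with $k=2\ell$ and $\rho^2\ge1/4$,
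\[
\E e^{-s\|Tx\|_2^2}=\prod_i(1+sw_i)^{-1}\le\Big(1+\frac s{8\ell}\Big)^{-2\ell}.
\]
Integrating against $s^{\ell-1}/(\ell-1)!$ over $s>0$ gives
\[
\E\|Tx\|_2^{-2\ell}\le(8\ell)^\ell\frac{(\ell-1)!}{(2\ell-1)!}\le8^\ell.
\]
Let $\|\vh\|=1$. By \eqref{eq:schmidt} and Jensen's inequality, $X=\|T\vh\|^2$ satisfies $\E X^{-\ell}\le8^\ell$. The same two facts, applied to $T\vh$ for fixed $T$, give $\E_Ge^{-s\|S\vh\|^2}\le(1+sX/\ell)^{-\ell}$. Markov's inequality with $s=\ell\tau^2$ now bounds the probability in \eqref{eq:fast} by $e^\ell\tau^{-2\ell}\,\E X^{-\ell}\le(8e/\tau^2)^\ell$.

For the converse, take $x=z/\|z\|_2$ with an independent standard complex Gaussian vector $z$, and condition on $S$. In the basis of right singular vectors, $\|Sz\|_2^2=\sum_{i\le\ell}s_i^2E_i$ and $\|z\|_2^2\ge\sum_{i>\ell}E_i$, where the $s_i$ are the singular values. The last sum is at least $N/4$ with probability at least $1/2$. Since $1-e^{-y}\ge(1+1/y)^{-1}$, the independent event that $s_i^2E_i\le N/(4\ell\tau^2)$ for all $i\le\ell$ has probability at least
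\[
\prod_{i\le\ell}\big(1+4\ell\tau^2s_i^2/N\big)^{-1}\ge\big(1+4\tau^2\|S\|_F^2/N\big)^{-\ell}.
\]
The two events imply $\|Sx\|_2\le1/\tau$. Jensen's inequality and $\E\|S\|_F^2=N$ complete the proof.
\end{proof}

The bound \eqref{eq:fast} is the Gaussian bound with $\tau$ replaced by $\tau/\sqrt8$. For $\ell=8$ and $\tau=100$, for example, the failure probability is below $10^{-21}$.

\section{Application to a posteriori error estimation}\label{sec:application}

We return to the setting of~\cite{GKV24}. Let $\mathcal A(\vf)=\sum_{i=0}^d\vf(z_i)\,b_i$, where the nodes $z_i\in\Omega$ and the scalar functions $b_i\in L^2(\Omega)$ are fixed. This covers a barycentric rational interpolant whose support points and weights were computed independently of $S$. Such an operator satisfies $S\vf-\mathcal A(S\vf)=S(\vf-\mathcal A(\vf))$.

\begin{corollary}\label{cor:error}
Let $\vf\colon\Omega\to\C^N$ be square integrable with $\vf\ne\mathcal A(\vf)$. Let $S$ be a Fourier or sparse sketch, with $\Phi$ as in Table~\ref{tab:rates}. For $\tau\ge\sqrt2\,\tau_0$,
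\[
\Prob\big(\|\vf-\mathcal A(\vf)\|\ge\tau\,\|S\vf-\mathcal A(S\vf)\|\big)\le2e^{-c\Phi}.
\]
For finite $K$ and $\ell\le KN$, the same holds if the Fourier nodes are drawn without replacement. For Algorithm~\ref{alg:fast}, the probability is at most $(8e/\tau^2)^\ell$ for all $\tau>0$.
\end{corollary}
\begin{proof}
Let $\vh$ be $\vf-\mathcal A(\vf)$, scaled to norm one. The function $\psi(y)=\max\{2-\tau^2y,0\}$ is convex. By \eqref{eq:schmidt},
\[
\Prob(\|S\vh\|\le1/\tau)\le\E\psi(\|S\vh\|^2)\le\sum_j\omega_j\,\E\psi(\|Sv_j\|_2^2)\le2P(S,\tau/\sqrt2).
\]
Theorems~\ref{thm:main} and~\ref{thm:sparse} apply, and replacing $\tau$ by $\tau/\sqrt2$ changes $\Phi$ by at most a factor of two. For fixed $\xi$, the quantity $\|Sv_j\|_2^2$ is a sample mean. The expectation of a convex function of a sample mean does not increase when one samples without replacement \cite[Theorem~4]{Hoe63}. The last claim is Theorem~\ref{thm:fast}.
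\end{proof}

These bounds involve neither $N$ nor the stable rank of the error. Overestimation by a factor $\tau$ has probability at most $\tau^{-2}$ for all of the sketches, by Markov's inequality.

The results also determine how many probes are needed for a failure probability $\delta\le1/2$ at a safety factor $\tau\ge\sqrt2\,\tau_0$, in the worst case over $N$ and $\vf$. For the Fourier sketch with signs and no padding, the number is of order $\log^2(1/\delta)$ regardless of $\tau$. For $K=\infty$ it is of order $1+\log^2(1/\delta)/\log\tau$ with signs and $1+\log^2(1/\delta)/\log^2\tau$ with phases. For Algorithm~\ref{alg:fast} it has the optimal order $1+\log(1/\delta)/\log\tau$.

\section{Conclusions}

We have determined the worst-case small-ball probabilities of Fourier, Hadamard, and block sparse sketches for $\tau\ge\tau_0$, up to constants in the exponent. This answers the question raised in~\cite{GKV24} for these families. Zero padding and random phases each improve the dependence on $\tau$, but the subsampled Fourier transform never does better than $\tau^{-O(\sqrt\ell)}$ in the worst case. The two-basis sketch has the optimal exponent $2\ell$.

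The constants in Theorems~\ref{thm:main} and~\ref{thm:sparse} have not been optimized, and the proofs do not give useful numerical values for very small $\ell$. Algorithm~\ref{alg:fast} has explicit constants, but its cost is $O(N\log2\ell)$ only when $N$ is at least of order $\ell^4$. Corollary~\ref{cor:error} does not cover an approximant that is computed from the same sketch. Other questions that we leave open are the exact exponent of $\tau$ for phases and $K=\infty$, the behavior of real cosine transforms, and whether a prime transform length can take the place of padding.

\end{document}
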